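# Sharp Limits of Stagewise Stability Bounds for an Integrated MSP-MDP Problem with History-Dependent Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Chen and Xu bound the change in the optimal value of their integrated MSP-MDP model by a sum of stagewise Kantorovich distances. They assume that the conditional laws of the exogenous process are $L$-Lipschitz in the maximum norm of the history. We determine how far such a bound can be improved, for data in a unit cube that enter the model only through Lipschitz stage costs.

With unit cost moduli, the best coefficient of the stage-$s$ error is $(1+L)^{T-s}$, even for smooth, nearly uniform conditional densities. Their explicit constants, which are linear in $T$ in this case when $L\le1$, therefore cannot hold. With cost moduli summing to one and $L\le1$, the worst effect of a perturbation of size $\varepsilon$ reaches order one at horizon $(e/L)\log(1/\varepsilon)$.

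Keeping this normalization, we then discount the history by nonincreasing weights with sum $W$. A horizon-free Lipschitz bound holds exactly when $LW\le1$. There is a critical modulus $L_0\in[1/W,e/W]$ such that a horizon-free Hölder bound holds for $L<L_0$, while no horizon-free modulus of continuity exists for $L>L_0$. The constants $1$ and $e$ are best possible. We compute the optimal exponents for geometric memory and for two-stage memory, where $L_0=e^{-1/e}$.

**Key words.** Multistage stochastic optimization, Markov decision process, exogenous uncertainty, Kantorovich metric, fading memory, stability analysis.

## 1 Introduction

Multistage stochastic programs (MSP) and Markov decision processes (MDP) are usually solved with estimated conditional distributions. An error at one stage changes the history on which later stages are conditioned, so it may be amplified over time. The size of this amplification decides over how many stages a computed optimal value can be trusted.

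Mirkov and Pflug [10] control it by a Lipschitz condition on the conditional laws, with histories compared by a sum over stages. This leads to products of factors $1+L$. See also Pflug and Pichler [11, Chapter 4], [12], and Küchler [9] for a related continuity condition. Djellout et al. [3] and Doukhan and Wintenberger [4] obtain estimates uniform in time when the Lipschitz coefficients of the individual lags sum to less than one.

Yang, Chen and Xu [14] introduce an integrated MSP-MDP model and compare histories in the *maximum* norm. This hypothesis is much stronger, and the factor $\max\{1,L\}$ takes the place of $1+L$ in their Theorem 5.4. For deterministic recursions such a gain is real: any $L<1$ gives a contraction, whatever the finite length of the memory, as shown by Ćirić and Prešić [2]. The tightness of the bounds and their extension to infinite horizons are left for further study in [14].

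We ask what the maximum norm gains for random data. We allow weights on the lags, as in the fading-memory norms of Boyd and Chua [1]. Our contributions concern the class of problems specified in Section 2.

- **Finite horizon.** For infinitesimal perturbations the maximum norm gains nothing over the sum (Theorem 4.1). For finite perturbations, equal weights and $L\le1$, we find the exact error exponent and the horizon at which stability is lost (Theorem 4.2).
- **Bounds uniform in the horizon.** For every nonincreasing weight sequence we characterize the attainable Hölder exponents. Stability can persist beyond the summability condition of [3, 4], by a factor arbitrarily close to $e$ and no more (Theorem 5.1).
- **Method.** We reduce the problem to a scalar gambling problem, and show that every strategy with finitely many values is realized by Lipschitz kernels on $[0,1]$, with an arbitrarily small increase of the modulus. The constant $e$ comes from a sharp comparison between moments in this problem (Theorem 3.1).

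For a fixed random multiplicative recursion, the roles of fractional and logarithmic moments and of exponential tilting are classical [6, 8]. So is the use of concave majorants in gambling [5]. Storing information in small displacements is a familiar source of counterexamples in MSP [7]. What is new here, to our knowledge, is the solution of the extremal problem over all Lipschitz kernels.

Section 2 specifies the model, and Section 3 develops the scalar reformulation. Sections 4 and 5 treat finite horizons and horizon-free bounds. Section 6 concludes.

We write $\|\cdot\|$ for the maximum norm, $d_K$ for the Kantorovich metric, and $\xi_{[t]}=(\xi_1,\dots,\xi_t)$. For a random variable $D\ge0$, let $\|D\|_\theta=(\mathbb E D^\theta)^{1/\theta}$ if $\theta>0$, and $\|D\|_0=\exp\mathbb E\log D$. For $0<\theta<1$, put
$$
J_\theta=(1-\theta)^{-1/\theta},\qquad \kappa_\theta=J_\theta^{1-\theta},\qquad c_\theta=\frac{\theta}{\kappa_\theta}=\frac{J_\theta^\theta-1}{J_\theta}.
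$$
The function $\kappa$ extends continuously to $[0,1]$, with $\kappa_0=e$ and $\kappa_1=1$.

## 2 The integrated MSP-MDP model

### 2.1 Setup

The exogenous process $\xi$ takes values in $[0,1]^d$ and has law $Q$, given by kernels $Q_t(\cdot\mid\xi_{[t-1]})$. It is independent of the endogenous noise $\zeta$, and $\xi_0$ is constant. Consider
$$
\vartheta(Q)=\inf\ \mathbb E\sum_{t=0}^T C_t(s_t,x_t,\xi_t,\zeta_t)
\quad\text{s.t.}\quad g_t(s_t,x_t,x_{t-1})\le0,\quad s_{t+1}=S_t(s_t,x_t,\zeta_t).
\tag{2.1}
$$
Here $s_0$ and $x_{-1}$ are given, $x_t$ is a Borel function of $(\xi_{[t]},\zeta_{[t-1]})$, and the constraints hold in every scenario. This is the model of [14] with $\xi$ acting only through the current cost. The restriction separates amplification by the exogenous process from amplification by the constraints and the state.

**Assumption 2.1 (Lipschitz costs).** The data are Borel and a feasible policy exists. Each $C_t$ is bounded and is $\ell_t$-Lipschitz in $\xi_t$.

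Fix $L>0$ and weights $1=w_1\ge w_2\ge\dots\ge0$, and put $W=\sum_i w_i\in[1,\infty]$.

**Assumption 2.2 (Lipschitz conditional laws).** For all $t\ge2$ and all histories $y,y'$,
$$
d_K\big(Q_t(\cdot\mid y),Q_t(\cdot\mid y')\big)\le L\|y-y'\|_w,
\qquad \|y\|_w:=\max_{1\le i<t}w_i\|y_{t-i}\|.
\tag{2.2}
$$
The same holds for the perturbed law $\tilde Q$.

Both assumptions are in force throughout. As in [14], the stagewise errors are
$$
\varepsilon_t=\mathbb E_Q\,d_K\big(Q_t(\cdot\mid\xi_{[t-1]}),\tilde Q_t(\cdot\mid\xi_{[t-1]})\big).
$$
We call a problem *normalized* if $\sum_t\ell_t\le1$. This covers a 1-Lipschitz terminal cost and the average of 1-Lipschitz stage costs.

### 2.2 Examples

**Example 2.1 (Weights).** The choice $w_i\equiv1$ is condition (d) of [14, Theorem 5.4], and every other choice strengthens that condition. Markov processes of order $k$ correspond to $w_i=\mathbf 1_{\{i\le k\}}$, and geometric memory to $w_i=\gamma^{i-1}$.

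**Example 2.2 (Test problems).** Take $d=1$, a constant state, the constraint $|x_t|-1\le0$, and costs $C_t=|x_t|+f_t(\xi_t)$ with $f_t$ Lipschitz. Then $\vartheta(Q)=\sum_t\mathbb E_Q f_t(\xi_t)$. These problems satisfy the convexity, boundedness and Slater hypotheses of [14]. The moduli $L_S$ and $L_g$ of the transition and the constraints may be any positive numbers. All our lower bounds use problems of this form.

## 3 A scalar reformulation and its properties

An *$L$-strategy* is a sequence of random variables $A_j\ge0$, adapted to a filtration $(\mathcal G_j)$, with $\mathbb E[A_j\mid\mathcal G_{j-1}]\le L$. It generates
$$
D_0=1,\qquad M_j=\max_{1\le i\le j}w_iD_{j-i},\qquad D_j=A_jM_j .
\tag{3.1}
$$
Thus a gambler may choose any law for $D_j$ with mean at most $LM_j$. Unrolling the recursion gives
$$
D_n=\max_{0=j_0<j_1<\dots<j_m=n}\ \prod_{k=1}^m A_{j_k}w_{j_k-j_{k-1}} .
\tag{3.2}
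$$
In particular, multiplying each $A_j$ by $\varphi_j\ge0$ multiplies $D_n$ by at least $\prod_{j\le n}\min\{1,\varphi_j\}$.

A strategy is *simple* if each $A_j$ takes finitely many values. We may then use its natural filtration. Define
$$
G_n(\theta,L)=\sup\{\|D_n\|_\theta:\ (A_j)\text{ is a simple }L\text{-strategy}\},\qquad 0\le\theta\le1 .
$$
For $\theta>0$, the bound $\|D_n\|_\theta\le G_n(\theta,L)$ holds for every $L$-strategy. To see this, approximate the $A_j$ from below and use monotone convergence.

**Proposition 3.1 (Reduction).** For $0<\theta\le1$,
$$
|\vartheta(Q)-\vartheta(\tilde Q)|\le\sum_{1\le s\le t\le T}\ell_t\,\big(G_{t-s}(\theta,L)\,\varepsilon_s\big)^\theta .
\tag{3.3}
$$

*Proof.* Given the joint past $\mathcal F_{t-1}$, couple $Q_t(\cdot\mid\xi_{[t-1]})$ and $\tilde Q_t(\cdot\mid\tilde\xi_{[t-1]})$ optimally. This can be done measurably [13, Corollary 5.22]. Put $\delta_t=\|\xi_t-\tilde\xi_t\|\le1$.

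We can generate $\tilde\xi_t$ from $\xi_{[t]}$ and auxiliary uniform variables independent of $(\xi,\zeta)$. For each value of these variables, a feasible policy for $\tilde Q$ becomes a feasible policy for $Q$, with the same states and decisions. Averaging, and then exchanging the two laws, gives
$$
|\vartheta(Q)-\vartheta(\tilde Q)|\le\sum_t\ell_t\,\mathbb E\delta_t .
\tag{3.4}
$$

Let $e_t$ be the random distance whose mean defines $\varepsilon_t$. Let $m_t=\max_{i<t}w_i\delta_{t-i}$, with $m_1=0$. The triangle inequality and (2.2) give
$$
\mathbb E[\delta_t\mid\mathcal F_{t-1}]\le e_t+Lm_t .
\tag{3.5}
$$
Set $A_t=L\delta_t/(e_t+Lm_t)$, with $0/0=0$, and $\eta_t=A_te_t/L$. Then
$$
\delta_t=A_tm_t+\eta_t,\qquad \mathbb E[A_t\mid\mathcal F_{t-1}]\le L,\qquad \mathbb E\eta_t\le\varepsilon_t .
$$
Let $D^{(s)}$ be generated by $A_{s+1},A_{s+2},\dots$. Since the maximum is subadditive, induction yields $\delta_t\le\sum_{s\le t}\eta_sD^{(s)}_{t-s}$.

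Conditionally on $\mathcal F_s$, the shifted sequence is an $L$-strategy. Subadditivity and concavity of $z\mapsto z^\theta$ therefore give
$$
\mathbb E\delta_t\le\mathbb E\delta_t^\theta
\le\sum_{s\le t}G_{t-s}(\theta,L)^\theta\,\mathbb E\eta_s^\theta
\le\sum_{s\le t}\big(G_{t-s}(\theta,L)\,\varepsilon_s\big)^\theta .
$$
Insert this in (3.4). ∎

We can evaluate $G_n$ in two cases. Define the renewal sequence
$$
u_0=1,\qquad u_n=L\sum_{i=1}^n w_iu_{n-i}.
$$
For $0<\theta<1$, let $H_\theta(a,\cdot)$ be the least concave majorant of $b\mapsto\max\{a,b\}^\theta$ on $[0,\infty)$. The tangent from $(0,a^\theta)$ to the graph of $b^\theta$ touches it at $b=J_\theta a$. Hence
$$
H_\theta(a,b)=\begin{cases}a^\theta+c_\theta a^{\theta-1}b,& b<J_\theta a,\\ b^\theta,& b\ge J_\theta a.\end{cases}
\tag{3.6}
$$
This function is nondecreasing in $b$ and homogeneous of degree $\theta$.

**Proposition 3.2 (Exact values).**

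(i) For all weights, $G_n(1,L)=u_n$.

(ii) If $w_i=\gamma^{i-1}$ with $0<\gamma\le1$, then $G_n(\theta,L)^\theta=L^\theta H_\theta(\gamma,L)^{n-1}$ for $n\ge1$ and $0<\theta<1$.

*Proof.* Part (i). Replacing the maximum in (3.1) by a sum gives $\mathbb E D_n\le u_n$.

Conversely, let the $A_j$ be independent, equal to $L/p$ with probability $p$ and to $0$ otherwise. For each chain in (3.2), consider the event that the nonzero variables among $A_1,\dots,A_n$ are exactly those on the chain. These events are disjoint, and each contributes at least $(1-p)^nL^m\prod_kw_{j_k-j_{k-1}}$ to $\mathbb E D_n$. The contributions sum to $(1-p)^nu_n$. Let $p\to0$.

Part (ii). Here $M_{j+1}=M_j\max\{\gamma,A_j\}$, so $D_n=A_n\prod_{j<n}\max\{\gamma,A_j\}$. The conditional Jensen inequality gives the upper bound.

For equality take independent variables with $A_n=L$. For $j<n$, take $A_j=L$ if $L\ge J_\theta\gamma$. Otherwise take $A_j\in\{0,J_\theta\gamma\}$ with mean $L$. ∎

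By Jensen's inequality, $G_n(\theta,L)$ is nondecreasing in $\theta$. The next theorem reverses this inequality, at a price that depends neither on $n$ nor on the weights.

**Theorem 3.1 (Comparison of moments).** For $0\le\theta<\theta'\le1$ and $\Gamma=\kappa_\theta/\kappa_{\theta'}$,
$$
G_n(\theta',L)\le G_n(\theta,\Gamma L).
$$

*Proof.* We make favourable outcomes more likely, and reduce their payoffs to compensate. Take a simple $L$-strategy with $\Lambda=\mathbb E D_n^{\theta'}>0$. Put $Z_j=\mathbb E[D_n^{\theta'}\mid\mathcal G_j]$ and $z_j=Z_j/Z_{j-1}$, with $z_j=1$ when $Z_{j-1}=0$. Then
$$
\mathbb E[z_j\mid\mathcal G_{j-1}]=1,\qquad \prod_{j=1}^nz_j=D_n^{\theta'}/\Lambda .
$$
Let $s=\theta/\theta'$ and $y_j=s+(1-s)z_j$, and let $\mathbb P'$ have density $\prod_jy_j$. Under $\mathbb P'$, the variables $A_j'=\Gamma A_j/y_j$ are well defined and form a simple $\Gamma L$-strategy. By (3.2),
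$$
D_n'\ge D_n\prod_{j=1}^n\min\{1,\Gamma/y_j\}.
\tag{3.7}
$$

**Case 1: $\theta>0$.** We claim that for $z\ge0$ and $y=s+(1-s)z$,
$$
\min\{y,\ \Gamma^\theta y^{1-\theta}\}\ge z^{1-s}.
\tag{3.8}
$$
The bound $y\ge z^{1-s}$ is the arithmetic–geometric mean inequality. If $\theta'<1$, differentiation shows that $(1-\theta)\log y-(1-s)\log z$ is minimal at $z=1/(1-\theta')$, where $y=(1-\theta)/(1-\theta')$. Its minimum is
$$
(1-\theta)\log(1-\theta)-\frac{\theta(1-\theta')}{\theta'}\log(1-\theta')=-\theta\log\Gamma .
$$
If $\theta'=1$, then $s=\theta$, $y\ge(1-\theta)z$ and $\Gamma^\theta=(1-\theta)^{-(1-\theta)}$. This proves (3.8).

Combining (3.7) and (3.8), we obtain
$$
\mathbb E'(D_n')^\theta\ge\mathbb E\Big[D_n^\theta\prod_jz_j^{1-s}\Big]=\Lambda^{s-1}\,\mathbb E D_n^{\theta'}=\Lambda^{\theta/\theta'} .
$$

**Case 2: $\theta=0$.** Now $y_j=z_j$ and $\Gamma=e/\kappa_{\theta'}$. The infimum of $(1-\theta')\log z+1/z$ over $z>0$ is $1-\theta'\log\Gamma$. Together with $z\log z-z+1\ge0$, this gives
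$$
\theta' z\log^+(z/\Gamma)\le z\log z-z+1 .
$$
Taking conditional expectations yields $\theta'\,\mathbb E'\log^+(z_j/\Gamma)\le\mathbb E'\log z_j$. By (3.7),
$$
\mathbb E'\log D_n'\ge\mathbb E'\log D_n-\frac1{\theta'}\,\mathbb E'\log\frac{D_n^{\theta'}}{\Lambda}=\frac{\log\Lambda}{\theta'} .
$$

In both cases $\|D_n'\|_\theta\ge\|D_n\|_{\theta'}$, where the first norm is taken under $\mathbb P'$. ∎

## 4 Quantitative stability over a finite horizon

### 4.1 Small perturbations

The upper bound in the next theorem is of the kind known for sums over the history [10, 11]. The point is that neither the maximum norm nor smooth positive densities improve it.

**Theorem 4.1 (Best stagewise constants).**

(i) We have
$$
|\vartheta(Q)-\vartheta(\tilde Q)|\le\sum_{s=1}^T\Big(\sum_{t=s}^T\ell_tu_{t-s}\Big)\varepsilon_s .
\tag{4.1}
$$
For $w_i\equiv1$ and $\ell_t\equiv1$, the coefficient of $\varepsilon_s$ is $(1+L)^{T-s}$.

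(ii) Fix $T$, the moduli $\ell_t$, an integer $r\ge0$ and $\eta\in(0,1)$. For all sufficiently small $\varepsilon_1,\dots,\varepsilon_T\ge0$, there are a test problem and laws $Q,\tilde Q$ with these stagewise errors for which the left side of (4.1) is at least $1-\eta$ times the right side. For every history, their conditional densities are within $\eta$ of the constant $1$ in $C^r[0,1]$.

*Proof.* Part (i). Combine Propositions 3.1 and 3.2(i). For equal weights, $\sum_{j\le n}u_j=(1+L)\sum_{j<n}u_j$.

Part (ii). Choose a smooth $\chi:[0,1]\to[0,1]$ that equals $1$ near $1/2$ and for which $\beta=1-\int\chi$ satisfies $\beta^T\ge1-\eta$. Let $\rho$ be a smooth probability density supported in $[-1,1]$. Let $\phi$ be smooth, odd, 1-Lipschitz and supported in $[-4,4]$, with $\phi(z)=z$ on $[-1,1]$.

For scales $0<a_1<\dots<a_T$, put
$$
\phi_t(z)=a_t\,\phi\Big(\frac{z-1/2}{a_t}\Big),\qquad
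\psi_t(z)=-a_t^{-2}\rho'\Big(\frac{z-1/2}{a_t}\Big).
$$
Take $a_T$ so small that all their supports lie in the interior of $\{\chi=1\}$ and $1+4Ta_T\|\chi'\|_\infty\le1/\beta$. Oddness and integration by parts give
$$
\int\phi_t=\int\psi_t=0,\qquad \int\phi_t\psi_t=1,\qquad \sup_{\operatorname{Lip}f\le1}\int f\psi_t=1 .
\tag{4.2}
$$

Define
$$
m_t(y)=\sum_{s<t}w_{t-s}\,\phi_s(y_s)\prod_{s<j<t}\big(1-\chi(y_j)\big).
$$
Near any history $y$, at most one summand is nonzero, namely the last one with $y_s\in\operatorname{supp}\phi_s$. Since the weights are nonincreasing, its derivative in a direction $v$ is at most
$$
w_{t-s}|v_s|+4a_T\|\chi'\|_\infty\sum_{s<j<t}w_{t-s}|v_j|\le\|v\|_w/\beta
$$
in absolute value. Thus $\beta m_t$ is 1-Lipschitz for $\|\cdot\|_w$.

Use the conditional densities
$$
q_t(z\mid y)=1+\beta L\,m_t(y)\psi_t(z),\qquad
\tilde q_t(z\mid y)=q_t(z\mid y)+\varepsilon_t\psi_t(z).
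$$
We have $m_1=0$ and $|m_t|\le4a_{t-1}$. Choosing $a_{T-1},\dots,a_1$ successively small, and then the $\varepsilon_t$ small, makes the densities positive and $\eta$-close to $1$ in $C^r$. By (4.2), they satisfy (2.2), and their stagewise errors are exactly $\varepsilon_t$.

Let $b_t=\mathbb E_{\tilde Q}\phi_t(\xi_t)$. Given any history, $1-\chi(\xi_j)$ has conditional mean $\beta$, because $(1-\chi)\psi_j=0$. Hence
$$
b_t=\varepsilon_t+L\sum_{s<t}w_{t-s}\beta^{t-s}b_s,
\qquad\text{so}\qquad b_t=\sum_{s\le t}\beta^{t-s}u_{t-s}\varepsilon_s .
$$
The same computation gives $\mathbb E_Q\phi_t(\xi_t)=0$. Take $f_t=\ell_t\phi_t$. ∎

**Remark 4.1 (The constants in [14]).** Take a test problem with $\ell_t\equiv1$, $w_i\equiv1$ and $L\le1$, and let $L_S,L_g\to0$. The coefficient $L_{\xi,s}$ defined in the proof of [14, Theorem 5.4(ii)] tends to $1+L(T-s)$. This is less than $(1+L)^{T-s}$ whenever $T-s\ge2$. The modulus $L_{v,1}$ stated in part (i) of that theorem tends to $T$, which is too small once $(1+L)^{T-1}>T$.

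The cause lies in the induction for part (i). When two histories are compared there, the change of the next kernel is counted, but the direct dependence of the next value function on the history is omitted. Restoring it replaces $\max\{1,L\}$ by $1+L$. Our example does not contradict the existence of some finite constants.

### 4.2 Finite perturbations and the critical horizon

The preceding construction uses very small perturbations. For a perturbation of a given size, the maximum norm does help. Let $\omega_T(\varepsilon)$ be the supremum of $|\vartheta(Q)-\vartheta(\tilde Q)|$ over all normalized problems of horizon $T$ and all admissible pairs of laws with $\sum_t\varepsilon_t\le\varepsilon$.

**Theorem 4.2 (Critical horizon).** Let $w_i\equiv1$ and $0<L\le1$. Suppose that $\varepsilon\to0$ and $T/\log(1/\varepsilon)\to\tau\in(0,\infty)$.

(i) If $\tau<e/L$, then $\omega_T(\varepsilon)=\varepsilon^{\alpha+o(1)}$, where
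$$
\alpha=\max_{0<\theta<1}\{\theta-\tau\log(1+c_\theta L)\}>0 .
$$

(ii) If $\tau>e/L$, then $\omega_T(\varepsilon)\to L$.

*Proof.* Write $\lambda_\theta=1+c_\theta L=H_\theta(1,L)$. Propositions 3.1 and 3.2(ii) give
$$
\omega_T(\varepsilon)\le T\lambda_\theta^T\varepsilon^\theta=\varepsilon^{\theta-\tau\log\lambda_\theta+o(1)} .
\tag{4.3}
$$
Also, (3.4) and (3.5) give $\omega_T(\varepsilon)\le L+\varepsilon$.

For the lower bounds, fix $J>1$. Let the $A_t$ be independent, equal to $J$ with probability $p=L/J$ and to $0$ otherwise. Set
$$
\xi_t=\min\Big\{1,A_t\max_{s<t}\xi_s\Big\}\quad(1<t<T),\qquad \xi_T=L\max_{s<T}\xi_s .
$$
These kernels satisfy (2.2). Start from $\xi_1=0$ under $Q$ and from $\xi_1=\varepsilon$ under $\tilde Q$, and use the terminal cost $\xi_T$. Then
$$
\omega_T(\varepsilon)\ge L\,\mathbb P\big(N\log J\ge\log(1/\varepsilon)\big),\qquad N\sim\operatorname{Bin}(T-2,p).
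\tag{4.4}
$$

Part (i). Take $J=J_\theta$. Then $\lambda_\theta=1-p+pJ^\theta$, and $q=pJ^\theta/\lambda_\theta$ lies in $(0,1)$. The quantity $q\log J$ is continuous in $\theta$. It tends to $L/e$ as $\theta\to0$ and to infinity as $\theta\to1$. We can therefore choose $\theta$ with $q\log J=1/\tau$.

The event in (4.4) now requires $(q+o(1))T$ successes. By Stirling's formula, its probability is at least $e^{-TI+o(T)}$, where
$$
I=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}=\frac\theta\tau-\log\lambda_\theta .
$$
This matches (4.3) at the chosen $\theta$. Since (4.3) holds for every $\theta$, the chosen one is a maximizer. Finally, $\alpha=\tau I>0$ because $q\ne p$.

Part (ii). Take $J=e$ in (4.4) and apply the law of large numbers. ∎

If histories are compared by a sum, the deterministic recursion $\xi_t=\min\{1,L\sum_{s<t}\xi_s\}$ is admissible. It loses stability after about $\log(1/\varepsilon)/\log(1+L)$ stages. Thus, as $L\to0$, the maximum norm lengthens the reliable horizon by exactly the factor $e$.

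## 5 Quantitative stability uniformly in the horizon

### 5.1 The three regimes

For $0\le\theta\le1$, define
$$
L_\theta=\sup\{L\ge0:\ G_n(\theta,L)\le1\text{ for all }n\}.
$$
We have $L_\theta\le1$, since $G_1(\theta,L)=L$. The supremum is attained, because (3.2) gives
$$
G_n(\theta,aL)\ge a^nG_n(\theta,L),\qquad 0<a\le1 .
\tag{5.1}
$$

**Theorem 5.1 (Horizon-free stability).** Consider normalized problems.

(i) Let $0<\theta\le1$. If $L\le L_\theta$, then for all $T$ and $d$,
$$
|\vartheta(Q)-\vartheta(\tilde Q)|\le\sum_{t=1}^T\varepsilon_t^\theta .
\tag{5.2}
$$
If $L>L_\theta$, then (5.2) fails for scalar data, even when its right side is multiplied by any constant independent of $T$.

(ii) If $L>L_0$, there are time-periodic kernels on $[0,1]$ satisfying (2.2), and a constant $c>0$, with the following property. For every sufficiently small $\varepsilon>0$, moving $\xi_1$ from $0$ to $\varepsilon$ raises the expected average cost $T^{-1}\sum_t\xi_t$ by at least $c$ for all large $T$.

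(iii) We have $L_1=1/W$, with $1/\infty=0$, and
$$
L_{\theta'}\le L_\theta\le\frac{\kappa_\theta}{\kappa_{\theta'}}L_{\theta'},\qquad 0\le\theta<\theta'\le1 .
\tag{5.3}
$$
In particular, $\theta\mapsto L_\theta$ is continuous on $[0,1]$, and
$$
\frac1W\le L_\theta\le\frac{\kappa_\theta}{W}.
\tag{5.4}
$$
For each $\theta$, both constants in (5.4) are best possible.

Thus horizon-free stability is Lipschitz for $L\le1/W$, Hölder but not Lipschitz for $1/W<L<L_0$, and absent for $L>L_0$. In the middle regime, (5.3) shows that every exponent with $\kappa_\theta\ge eL/L_0$ is valid.

The negative assertions need an additional construction. A strategy may react abruptly to its past, whereas (2.2) must hold for every pair of histories. We reconcile the two by recording the past in labels of rapidly decreasing size.

**Proposition 5.1 (Realization of strategies).** Let $A_1,\dots,A_n$ be a simple $L'$-strategy with $L'<L$. There are $h>0$ and kernels on $[0,1]$, of period $n$ and satisfying (2.2), such that the following holds when $\xi_1=hx$ with $x\in[0,1]$.

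(a) We have $\xi_{1+kn}=hY_k$, where $Y_0=x$, $Y_k=\min\{1,R_kY_{k-1}\}$, and the $R_k$ are independent copies of $D_n$.

(b) For every $t$, the mean $\mathbb E\xi_t$ is at least its value for $x=0$.

*Proof.* Let $B\ge1$ bound all the $A_j$ and $D_j$. Let $\Sigma_j$ be the finite set of values taken by $(A_1,\dots,A_j)$ with positive probability.

**Step 1: labels.** For the empty word in $\Sigma_0$, put $p_\emptyset=0$, $\chi_\emptyset\equiv1$ and $N_0=0$. For $j=1,\dots,n$ in turn, choose $b_j\in(0,1/2]$ with
$$
2b_jN_{j-1}\le L-L' .
$$
If $j<n$, also choose distinct labels $p_\sigma\in(0,b_j)$ for $\sigma\in\Sigma_j$. Choose a Lipschitz partition of unity $(\chi_\sigma)_{\sigma\in\Sigma_j}$ on $[0,1]$ with $\chi_\sigma=1$ near $p_\sigma$. Let $N_j$ satisfy
$$
\sum_{\sigma\in\Sigma_j}|\chi_\sigma(z)-\chi_\sigma(z')|\le N_j|z-z'| .
$$

Now take $h$ so small that $hB^2\le\min_jb_j$ and $\chi_\sigma=1$ on $[p_\sigma,p_\sigma+2hB]$ for every label. For $0\le j<n$, the function
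$$
r_j(z)=\min\Big\{hB,\ \min_{\sigma\in\Sigma_j}|z-p_\sigma|\Big\}
$$
is 1-Lipschitz. It satisfies $r_j(p_\sigma+v)=v$ for $\sigma\in\Sigma_j$ and $0\le v\le hB$.

**Step 2: kernels.** At stage $t=1+kn+j$ with $1\le j\le n$, given a history $y$, put
$$
m(y)=\max_{1\le i\le j}w_i\,r_{j-i}(y_{t-i}).
$$
Draw $\sigma\in\Sigma_{j-1}$ with probabilities $\chi_\sigma(y_{t-1})$. Then draw $A$ from the conditional law of $A_j$ given $\sigma$, and set
$$
\xi_t=\begin{cases}p_{(\sigma,A)}+A\,m(y),& j<n,\\ \min\{h,\ A\,m(y)\},& j=n.\end{cases}
$$
The result lies in $[0,2b_j]\subset[0,1]$.

**Step 3: verification.** Replacing $m(y)$ by $m(y')$ moves the law by at most $L'\|y-y'\|_w$ in $d_K$. Replacing the probabilities of $\sigma$ moves it by at most
$$
2b_jN_{j-1}|y_{t-1}-y'_{t-1}|\le(L-L')\|y-y'\|_w .
$$
This proves (2.2).

Suppose a block starts at $hY$ with $Y\in[0,1]$. By induction, its $j$-th entry is $p_{(A_1,\dots,A_j)}+hYD_j$ for $j<n$, and its last entry is $h\min\{1,YD_n\}$. The law of $(A_1,\dots,A_n)$ does not depend on earlier blocks. This gives (a) and (b). ∎

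*Proof of Theorem 5.1.* Inequality (5.2) for $L\le L_\theta$ follows from Proposition 3.1.

Suppose that $L>L_\theta$ for some $\theta\in[0,1]$. By (5.1), there is a simple $L'$-strategy with $L'<L$ and $\|D_n\|_\theta>1$. Apply Proposition 5.1, starting $Q$ at $0$ and $\tilde Q$ at $hx$. Then $\varepsilon_1=hx$, and all other stagewise errors vanish.

Put $\Pi_0=1$ and $\Pi_k=R_1\cdots R_k$. Unrolling the recursion for $Y_k$ and reversing the order of the factors shows that
$$
Y_k\ \text{ has the law of }\ \min\Big\{x\Pi_k,\ \min_{0\le j<k}\Pi_j\Big\}.
\tag{5.5}
$$

Part (i). Here $\Lambda=\mathbb E R_1^\theta>1$. Let $\mathbb P_\theta$ be the product law obtained by reweighting each factor by $R^\theta/\Lambda$. Put $\mu=\mathbb E_\theta\log R_1$. Convexity of $z\log z$ gives $\theta\mu\ge\log\Lambda>0$.

Choose $x=e^{-k\mu}$. By (5.5),
$$
\mathbb E Y_k\ge\Lambda^kx^\theta\,
\mathbb E_\theta\Big[(x\Pi_k)^{-\theta}\min\Big\{x\Pi_k,\ \inf_j\Pi_j\Big\}\Big].
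$$
Under $\mathbb P_\theta$, the strong law gives $\log(x\Pi_k)=o(k)$ and $\inf_j\Pi_j>0$ almost surely. The last expectation is therefore at least $e^{-o(k)}$. For $T=1+kn$ and terminal cost $\xi_T$, we conclude that
$$
\frac{|\vartheta(Q)-\vartheta(\tilde Q)|}{\varepsilon_1^\theta}\ge h^{1-\theta}\Lambda^ke^{-o(k)}\to\infty .
$$

Part (ii). Here $\mathbb E\log R_1>0$, so $\Pi_k\to\infty$ and $\inf_j\Pi_j>0$ almost surely. By (5.5), $\mathbb E Y_k\to\mathbb E\inf_j\Pi_j$ for every $x\in(0,1]$. In view of Proposition 5.1(b), we may take $c=\frac{h}{2n}\mathbb E\inf_j\Pi_j$.

Part (iii). If $LW\le1$, then $u_n\le1$ by induction. If $LW>1$, choose $k$ with $a=L\sum_{i\le k}w_i>1$. All $u_n$ are positive, and $u_n\ge a\min_{1\le i\le k}u_{n-i}$ for $n\ge k$. Hence $u_n\to\infty$. Proposition 3.2(i) now gives $L_1=1/W$.

The first inequality in (5.3) is Jensen's. For the second, Theorem 3.1 shows that $L>L_{\theta'}$ implies $L\kappa_\theta/\kappa_{\theta'}>L_\theta$. Continuity and (5.4) follow.

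For $w=(1,0,0,\dots)$ we have $W=L_\theta=1$, so the lower constant in (5.4) is attained. Example 5.1 below shows that the upper constant is best possible. ∎

### 5.2 Illustrative examples

**Example 5.1 (Geometric memory).** Let $w_i=\gamma^{i-1}$ with $0<\gamma<1$, and let $0<\theta<1$. Since $H_\theta(\gamma,L)\ge L^\theta$, Proposition 3.2(ii) shows that $L\le L_\theta$ if and only if $H_\theta(\gamma,L)\le1$. Solving (3.6), and then using continuity at $\theta=0$, gives
$$
L_\theta=\begin{cases}1,& J_\theta\gamma\le1,\\[1mm] \kappa_\theta\,\gamma\,\dfrac{\gamma^{-\theta}-1}{\theta},& J_\theta\gamma>1,\end{cases}
\qquad\quad
L_0=\begin{cases}1,&\gamma\le1/e,\\ e\gamma\log(1/\gamma),&\gamma>1/e.\end{cases}
$$
As $\gamma\to1$, we have $WL_\theta=L_\theta/(1-\gamma)\to\kappa_\theta$ for every $\theta\in[0,1]$. So the upper constant in (5.4) cannot be lowered, and neither can the factor $\Gamma$ in Theorem 3.1.

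The formula for $L_0$ also shows that the deterministic criterion $L<1$ guarantees horizon-free stability for random data precisely when $\gamma\le1/e$.

**Example 5.2 (Two-stage memory).** Let $w=(1,1,0,\dots)$. We show that
$$
L_\theta=(1+c_\theta)^{-1/\theta},\qquad 0<\theta<1 .
\tag{5.6}
$$
Thus $L_1=1/2$ and, by continuity, $L_0=e^{-1/e}\approx0.692$. For instance, the best exponent at $L=16/25$ is $1/2$. Write $H,J,c$ for $H_\theta,J_\theta,c_\theta$.

*Failure above the threshold.* Use the following cycle. From a current value $v>0$, move to $JLv$ with probability $1/J$. Otherwise move to $0$, and then to $Lv$. Each step has conditional mean $Lv\le LM_j$, so this defines a strategy.

The multiplier of one cycle has $\theta$-th moment $L^\theta(1+c)$. Since $m$ cycles take between $m$ and $2m$ steps,
$$
\sum_{n=m}^{2m}G_n(\theta,L)^\theta\ge\big(L^\theta(1+c)\big)^m .
$$
If $L^\theta(1+c)>1$, some $G_n(\theta,L)$ therefore exceeds $1$.

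*Stability up to the threshold.* We first check that
$$
H(b,a)\le H(a,b)\qquad(0\le b\le a).
\tag{5.7}
$$
By homogeneity, take $a=1$, so that the right side is $1+cb$. If $b\le1/J$, the left side is $1$. On $[1/J,1]$, the difference of the two sides is $F(b)=b^\theta+cb^{\theta-1}-1-cb$. It satisfies $F(1/J)<0=F(1)$, and
$$
F'(1)=\theta-c(2-\theta),\qquad
F''(b)=(1-\theta)b^{\theta-3}\big(c(2-\theta)-\theta b\big).
$$
We have $F'(1)\ge0$, because $\log\kappa_\theta\ge1-\theta\ge\log(2-\theta)$. The function $F$ is convex on an initial interval, possibly empty, and concave afterwards. On the concave part it increases to $0$. On the convex part it is bounded by its nonpositive endpoint values. This proves (5.7).

Now suppose that $L^\theta(1+c)\le1$. For all $a,b\ge0$,
$$
L^\theta H(b,\max\{a,b\})\le H(La,b).
\tag{5.8}
$$
Indeed, if $b\ge a$, the left side is $L^\theta(1+c)b^\theta\le b^\theta$. If $b<a$, then (5.7) bounds it by $H(La,Lb)\le H(La,b)$.

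For any simple $L$-strategy, put $V_j=H(LD_j,LM_{j+1})$. By (5.8), $V_{j+1}\le H(LD_j,D_{j+1})$. Since $H$ is concave and nondecreasing in its second argument, $(V_j)$ is a supermartingale. Hence
$$
\mathbb E D_{j+1}^\theta\le\mathbb E(LM_{j+1})^\theta\le\mathbb E V_j\le V_0=L^\theta(1+c)\le1 .
$$
This proves (5.6).

## 6 Concluding remarks

Under the maximum-norm condition of [14], stagewise errors can be amplified exponentially for every $L>0$. For normalized problems of the form (2.1), horizon-free stability requires summable memory. It is always Lipschitz when $LW\le1$, and it cannot be guaranteed in any form when $LW>e$.

The lower bounds apply to the full model of [14], since they use special cases of it. The upper bounds are proved for exogenous data that enter through the current cost. When constraints or transitions also depend on these data, our estimates of $\mathbb E\delta_t$ remain valid, but the model can add amplification of its own.

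Two questions remain open. We have no closed formula for $L_\theta$ for windows of three or more stages. We have also not determined whether a modulus weaker than every Hölder modulus survives at $L=L_0$.
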